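# Worst-Case Optimal Fourier Features for Nonlinear Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized PCA and CCA replace an $n\times n$ kernel matrix $K$ by a sum of $m$ rank-one matrices built from Fourier features. Independent sampling gives operator-norm error $O(n/\sqrt m)$. We ask what the best choice of frequencies, phases and weights can achieve.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $K/n$, let $0<\varepsilon\le\lambda_1/4$, and put
$$D(\varepsilon)=\sum_j\max_{i\le j}\min\{i,\lambda_i\lambda_j/\varepsilon^2\}.$$
We show that $O(D)$ nonnegatively weighted features always attain error $\varepsilon n$. For every rational spectrum, some shift-invariant kernel and data set require $\Omega(D)$. The upper bound holds for arbitrary sums of positive rank-one matrices and sharpens the stable-rank bound of spectral sparsification. For the Gaussian kernel, on data of unrestricted diameter, it is optimal up to a factor $\log(4D)$.

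We also show that the published convergence rate of randomized CCA is incorrect. For regularization $1\le\gamma\le cn$ and $m\le cn$, with $c$ an absolute constant, the worst-case error of the CCA matrix has order $(n/\gamma)\min\{1,\sqrt{n/(\gamma m)}\}$, whether the Fourier features are random or optimally chosen.

## 1. Introduction

Kernel Principal Component Analysis and Kernel Canonical Correlation Analysis reduce to eigenproblems whose size is the number of samples. Lopez-Paz et al. (2014) made both scalable by running their linear versions on random Fourier features. Their Theorem 3 bounds the operator-norm error of the kernel matrix, and their Theorem 4 states a similar bound for the matrix that defines CCA.

The proof of the first bound shows that $O(\lambda_1\varepsilon^{-2}\log n)$ random features give error $\varepsilon n$. Deterministic selection removes the logarithm (Cohen et al., 2016). Both counts see only the largest eigenvalue and the trace. They stay at $\varepsilon^{-2}$ even when the eigenvalues decay geometrically and rank $O(\log(1/\varepsilon))$ would suffice.

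Our main result determines how much of this gap can be closed. Up to absolute constants, $D(\varepsilon)$ is the best guarantee for nonnegatively weighted Fourier features that depends only on the spectrum (Theorems 1 and 2). For geometric decay it has order $\log^2(1/\varepsilon)$. For $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$ it has order $\varepsilon^{-2/\alpha}$. In both cases this is the square of the optimal rank.

The upper bound matches a staircase of matrix entries exactly and controls the others by partial coloring. The lower bound arranges the eigenvalues as clusters of points whose differences cover a long interval. A short sum of sinusoids cannot be large at the origin and very small throughout such an interval.

The same obstruction gives the worst-case rate for CCA (Theorem 3). In the range stated above, and for $m\ge n/\gamma$, the error scales as $\gamma^{-3/2}$, in place of the $\gamma^{-1}$ stated by Lopez-Paz et al.

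Theorem 1 is an existence result, and we make no claim about running time. The lower bounds use repeated points and large diameters, so they do not exclude faster rates on bounded data in fixed dimension.

### 1.1 Related Work

Fourier features have been improved by quasi-Monte Carlo (Yang et al., 2014), quadrature (Dao et al., 2017; Cloninger et al., 2026) and leverage scores (Bach, 2017; Avron et al., 2017). The lower bound of Avron et al. concerns classical independent sampling. That of Bach applies to general features and counts the eigenvalues above a threshold. Ours allow the frequencies to depend on the data, and can exceed the rank bound quadratically.

The closest result to Theorem 1 is the stable-rank form, due to Cohen et al. (2016), of the sparsifier of Batson et al. (2012); see also Chkifa et al. (2026). Our barrier function comes from this line of work. Sparsification by repeated partial coloring is due to Reis and Rothvoss (2020), and Vaughn (2026) gives a recent variant. Jambulapati et al. (2024) and Lau et al. (2024) added linear constraints. We use the trace argument of the latter to find directions of small curvature. Exact matching of leading moments is also familiar in kernel quadrature (Hayakawa et al., 2022). What we add is the choice of constraints, the bound on the unmatched off-diagonal entries, and optimality for every spectrum.

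Sets whose differences cover an interval were used to bound exact trigonometric quadrature from below by Dai et al. (2019). For CCA, Lopez-Paz (2016, Theorem 5.2) later controlled the error through the errors of the kernel matrices, and Wang (2016) analyzed Nyström features.

## 2. Weighted Fourier Features

A *kernel* is a real, continuous, positive definite, shift-invariant function $k$ on $\mathbb R^d\times\mathbb R^d$ with $k(x,x)=1$. It *vanishes at infinity* if $k(x,0)\to0$ as $\|x\|\to\infty$, as the Gaussian kernel does. Matrix norms are operator norms unless marked otherwise, and $c,C$ denote positive absolute constants.

Given data $x_1,\dots,x_n$, let $K_{ij}=k(x_i,x_j)$. The eigenvalues $\lambda_j$ of $K/n$ sum to one. We extend finite sequences by zeros.

A *Fourier feature* is a vector $z=(\sqrt2\cos(w^Tx_i+b))_{i\le n}$. A *Fourier approximation of size $m$* is a matrix
$$\hat K=\sum_{t=1}^m a_tz_tz_t^T,\qquad a_t\ge0.$$
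We call it *signed* if real weights are allowed. All parameters may depend on the data.

By Bochner's theorem, $K=\mathbb E\,zz^T$ when $w$ follows the spectral measure of $k$ and $b$ is uniform on $[0,2\pi]$. The mean of a bounded finite-dimensional random vector lies in the convex hull of its values. Hence $K$ is itself a finite convex combination of matrices $zz^T$.

### 2.1 Sums of Few Exponentials

Our lower bounds rest on the following known fact (see Ostrovskii, 2024, Proposition 2.2). We include its short proof.

**Lemma 1.** *Let $f:\mathbb Z\to\mathbb C$ be a linear combination of at most $s$ exponentials $e^{\mathrm i\omega t}$, and let $L\ge0$ be an integer. There is a sequence $\varphi$ supported on $[-L,L]$ with $\|\varphi\|_2^2\le s/(L+1)$ and $f(t)=\sum_\tau\varphi(\tau)f(t+\tau)$ for all $t$. In particular,*
$$(L+1)|f(t)|^2\le s\sum_{|\tau|\le L}|f(t+\tau)|^2.\tag{1}$$

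*Proof.* Restrict the span of the exponentials to $\{0,\dots,L\}$. The orthogonal projector onto this space has squared Frobenius norm at most $s$, so one of its rows has squared norm at most $s/(L+1)$. That row reproduces one coordinate of every member of the span, including every translate of $f$. Recentering it gives $\varphi$, and Cauchy–Schwarz gives (1). ∎

## 3. Principal Component Analysis (PCA)

Kernel PCA computes the eigensystem of $K$, whose perturbation is controlled by $\|\hat K-K\|$. For a finite nonincreasing sequence $\lambda_j\ge0$ and $0<\varepsilon\le\lambda_1$, define
$$h_j=\max_{i\le j}\min\Big\{i,\frac{\lambda_i\lambda_j}{\varepsilon^2}\Big\},\qquad D(\varepsilon)=\sum_jh_j,\qquad D_s(\varepsilon)=\sum_{j\ge s}\min\Big\{s,\frac{\lambda_s\lambda_j}{\varepsilon^2}\Big\}.$$
Doubling $\varepsilon$ decreases each of these quantities by a factor of at most four. Moreover,
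$$1\le D\le\frac{\lambda_1\sum_j\lambda_j}{\varepsilon^2},\qquad \max_sD_s\le D\le2\log_2(4D)\max_sD_s.\tag{2}$$
Only the last inequality needs an argument. The smallest maximizer $i$ in $h_j$ satisfies $i\le h_j+1\le2D$. Rounding it down to a power of two loses at most a factor of two, and leaves at most $\log_2(4D)$ possible values.

### 3.1 Sufficiency

**Theorem 1.** *Let $S=\sum_tv_tv_t^T$ be any finite sum of real positive rank-one matrices, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $0<\varepsilon\le\lambda_1$. There are weights $a_t\ge0$, at most $CD(\varepsilon)$ of them nonzero, such that*
$$\Big\|\sum_ta_tv_tv_t^T-S\Big\|\le\varepsilon.$$
*In particular, every kernel matrix has a Fourier approximation of size at most $CD(\varepsilon)$ with $\|\hat K-K\|\le\varepsilon n$.*

*Proof.* Restrict to the range of $S$ and write $S=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Let $r\ge1$ be the largest index with $\lambda_r^2\ge r\varepsilon^2$. Then $h_j=j$ for $j\le r$, so $r(r+1)/2\le D$. If $r=N$, Carathéodory's theorem for cones gives an exact representation with at most $D$ terms. Assume $r<N$.

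Put $T=\sum_{j>r}\lambda_j$ and $\Lambda=\lambda_{r+1}+\varepsilon$. For $j>r$, the choice $i=r+1$ gives $h_j\ge\lambda_{r+1}\lambda_j/\varepsilon^2$. Also $h_j\ge\lambda_j/\varepsilon$: use the preceding bound if $\lambda_j\ge\varepsilon$, and $i=1$ otherwise. Therefore
$$\Lambda T\le2\varepsilon^2D.\tag{3}$$

*The constraints.* For $j>r$, put $g_j=\varepsilon^2h_j/\lambda_j$, and let $s(j)$ be the integer with $2^{s(j)-1}<g_j\le2^{s(j)}$. Call a symmetric matrix $B$ *admissible* if

- $B_{ij}=S_{ij}$ for $i,j\le r$;
- $B_{ij}=0$ whenever $i\le r<j$ and $\lambda_i>2^{s(j)}$;
- $\sum_{j>r}B_{jj}=T$ and $\sum_{j>r}g_jB_{jj}=\sum_{j>r}g_j\lambda_j$.

In the second condition $\lambda_i\lambda_j/\varepsilon^2>h_j$, which forces $i\le h_j$. Admissibility thus consists of at most $D+2\le3D$ linear equations, and $S$ satisfies them.

*One reduction step.* Absorb the current weights into the vectors. Suppose that $B=\sum_{t=1}^Mv_tv_t^T$ is admissible, $\|B-S\|\le\varepsilon$ and $M\ge32D$. Set
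$$\sigma=\varepsilon\sqrt{D/M},\qquad E(x)=\sum_tx_tv_tv_t^T.$$
Let $\mathcal L$ be the subspace of those $x$ for which $B+E(x)$ is admissible. We will find $x\in\mathcal L\cap[-1,1]^M$ with at least $M/4$ coordinates equal to $-1$ and
$$\|E(x)\|\le446\sigma.\tag{4}$$

Write $v_t=(p_t,q_t)\in\mathbb R^r\times\mathbb R^{N-r}$. Let $P_s$ project $\mathbb R^r$ onto the coordinates with $\lambda_i\le2^s$. Let $A_t$ be the matrix whose column $j>r$ is $v_{tj}P_{s(j)}p_t$. Put $A(x)=\sum_t x_tA_t$ and $Q(x)=\sum_t x_tq_tq_t^T$. For $x\in\mathcal L$,
$$E(x)=\begin{pmatrix}0&A(x)\\A(x)^T&Q(x)\end{pmatrix}.$$

Define
$$\ell_t=\sum_{j>r}g_jv_{tj}^2,\qquad W_t=\sum_{s\in\mathbb Z}2^{-s}P_sp_tp_t^TP_s.$$
For each $s$ we have $\sum_{j:s(j)=s}v_{tj}^2\le2^{1-s}\ell_t$. This and admissibility give
$$A_tA_t^T\preceq2\ell_tW_t,\qquad\sum_t\ell_t\le\sigma^2M,\qquad\sum_tW_t\preceq2I.\tag{5}$$
For the last inequality, note that $\sum_tW_t$ is diagonal with entries $\lambda_i\sum_{s:2^s\ge\lambda_i}2^{-s}$.

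The matrix $G=\sum_tq_tq_t^T$ has trace $T$ and norm at most $\Lambda$. Regard $G$ and $Q(x)$ as operators on the range of $G$. For $u>\|Q(x)\|$, let $R_\pm=(uI\mp Q(x))^{-1}$. For symmetric $r\times r$ matrices $Y$, put
$$\phi(Y)=\eta^{-1}\log\operatorname{tr}e^{\eta Y},\qquad\eta=\log(r+1)/\sigma^2.$$
Then $\phi(Y)\ge\lambda_{\max}(Y)$ and $\phi(0)\le\sigma^2$. The gradient of $\phi$ is positive semidefinite with trace one.

With $\theta=\sigma^2/T$, minimize
$$\Psi(x,u)=u+\theta\operatorname{tr}\big[G(R_++R_-)\big]+\frac{\phi(A(x)A(x)^T)}{\sigma}-\frac{441\sigma}{M}\|x\|_2^2$$
over $x\in\mathcal L\cap[-1,1]^M$ and $u>\|Q(x)\|$. A minimizer $(x,u)$ exists, because $\Psi$ diverges as $u\to\infty$ and as $u-\|Q(x)\|\to0$. Since $\Psi(0,\sigma)\le4\sigma$, the minimizer satisfies
$$\|Q(x)\|+\|A(x)\|^2/\sigma\le445\sigma.$$
This implies (4), as $\|A(x)\|\le\|A(x)\|^2/\sigma+\sigma/4$.

*At least half of the coordinates are $\pm1$.* Stationarity in $u$ gives $\theta\operatorname{tr}[G(R_+^2+R_-^2)]=1$. Put
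$$\alpha_t=q_t^T(R_++R_-)q_t,\qquad\beta_t=q_t^T(R_+GR_++R_-GR_-)q_t.$$
Cauchy–Schwarz and $\|G\|\le\Lambda$ yield, respectively,
$$\sum_t\alpha_t\le\sqrt{2T/\theta}=\sqrt2\,T/\sigma,\qquad\sum_t\beta_t\le\Lambda/\theta.$$

Suppose that more than $M/2$ coordinates of $x$ lie in $(-1,1)$. By Markov's inequality, a set $\mathcal I$ of at least $M/4$ of them satisfies both $\alpha_t\le8\sqrt2\,T/(\sigma M)$ and $\ell_t\le8\sigma^2$. Let $V$ consist of the $y\in\mathcal L$ that are supported on $\mathcal I$ and satisfy
$$A(y)A(x)^T+A(x)A(y)^T=0.$$
This adds $r(r+1)/2\le D$ equations, so $\dim V\ge M/4-4D\ge M/8$. For $y\in V$,
$$A(x+\tau y)A(x+\tau y)^T=A(x)A(x)^T+\tau^2A(y)A(y)^T.$$

Let $\rho$ be the gradient of $\phi$ at $A(x)A(x)^T$. For $y\in V$, the coefficient of $\tau^2$ in $\Psi(x+\tau y,u)$ is $\Gamma(y)-441\sigma\|y\|_2^2/M$, where
$$\Gamma(y)=\theta\sum_\pm\operatorname{tr}\big[GR_\pm Q(y)R_\pm Q(y)R_\pm\big]+\sigma^{-1}\operatorname{tr}\big[\rho A(y)A(y)^T\big].$$
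The quadratic form $\Gamma$ is positive semidefinite on $\mathbb R^M$. By (3) and (5), its trace on the coordinates in $\mathcal I$ is at most
$$\sum_{t\in\mathcal I}\Big(\theta\alpha_t\beta_t+\frac{2\ell_t}{\sigma}\operatorname{tr}\rho W_t\Big)\le\frac{8\sqrt2\,\Lambda T}{\sigma M}+32\sigma\le55\sigma.$$
Hence some unit vector $y\in V$ has $\Gamma(y)\le440\sigma/M$. Both $y$ and $-y$ are feasible directions, and $\Psi$ has negative second derivative along them. This contradicts minimality.

At least $M/2$ coordinates therefore equal $\pm1$. Replacing $x$ by $-x$ if necessary completes the step.

*Iteration.* Start from $B=S$. While $M\ge C_0D$, with $C_0=2\cdot10^7$, apply the step, multiply weight $t$ by $1+x_t$, and discard the zero terms. Each step multiplies $M$ by at most $3/4$. Summing (4) backwards from the latest step bounds the accumulated error at every stage by
$$446\,\varepsilon\,C_0^{-1/2}\sum_{l\ge0}(3/4)^{l/2}<\varepsilon.$$
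Thus the hypotheses of the step persist until fewer than $C_0D$ terms remain. For kernel matrices, apply the result to the finite representation of $K/n$ from Section 2. ∎

### 3.2 Necessity

**Theorem 2.** *Let $\lambda_1\ge\dots\ge\lambda_N$ be positive rationals with sum one, and let $0<\varepsilon\le\lambda_1/4$.*

*(i) There are a kernel and a data set for which $K/n$ has exactly these nonzero eigenvalues, and every Fourier approximation with $\|\hat K-K\|\le\varepsilon n$ has size at least $cD(\varepsilon)$.*

*(ii) Fix any kernel that vanishes at infinity. There are collinear data sets, with spectrum arbitrarily close to $(\lambda_j)$, for which every signed Fourier approximation with $\|\hat K-K\|\le\varepsilon n$ has size at least $c\max_sD_s(\varepsilon)$.*

By (2), the second bound is within a factor $O(\log(4D))$ of Theorem 1.

We first study an idealized model. Place finitely many masses $\mu(x)$ at distinct integers. The *error* of a symmetric function $\hat K(x,y)$ is the norm of the matrix with entries
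$$\sqrt{\mu(x)\mu(y)}\,\big(\hat K(x,y)-\mathbf 1_{x=y}\big).$$
This equals $\|\hat K-K\|/n$ if each $x$ is repeated $n\mu(x)$ times and the kernel vanishes between distinct integers. Adding masses at unused sites cannot decrease the error. Error at most $\delta$ implies, for each $x$,
$$\mu(x)\sum_y\mu(y)\big(\hat K(x,y)-\mathbf 1_{x=y}\big)^2\le\delta^2.\tag{6}$$

**Lemma 2.** *(a) Let $\delta\le\lambda_1/2$. The masses $\lambda_j$ can be placed so that every signed Fourier approximation with error at most $\delta$ has size at least $D_1(\delta)/20$.*

*(b) Suppose that $s\ge7$ "heavy" masses are each at least $\nu\ge4\delta$, and that further masses satisfy $\nu\ge\mu_1\ge\mu_2\ge\cdots$. They can be placed so that every signed Fourier approximation with error at most $\delta$ has size at least*
$$\max\Big\{s,\ \frac1{850}\sum_l\min\{s,\nu\mu_l/\delta^2\}\Big\}.$$

*Proof.* (a) Place $\lambda_1$ at $0$, $\lambda_{2l}$ at $l$, and $\lambda_{2l+1}$ at $-l$. For an approximation of size $m$, the row $f=\hat K(0,\cdot)$ is a combination of at most $2m$ exponentials, and $f(0)\ge1/2$ by (6). By (1),
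$$\sum_{0<|t|\le L}f(t)^2\ge\frac{(L+1-2m)_+}{8m}.$$
Multiply by $\lambda_{2L+1}-\lambda_{2L+3}$, sum over $L\ge1$, and use (6):
$$\frac{\delta^2}{\lambda_1}\ge\frac1{8m}\sum_{l\ge2m}\lambda_{2l+1}\ge\frac1{16m}\sum_{j>4m}\lambda_j.$$
Hence $D_1(\delta)\le4m+16m$.

(b) In any placement, the heavy masses force rank at least $s$, since $\nu>\delta$. Let $\Sigma$ be the sum in the statement, and let $m$ be the largest integer below $\Sigma/850$. We may assume $m\ge s$. It suffices to exclude size $m$, since zero weights are allowed.

Put $R=\lfloor(s-3)/4\rfloor\ge s/10$ and $J=\lceil8m/R\rceil$. Place heavy masses at $2$ and at $qJ,\,qJ+1$ for $|q|\le R$. Place $\mu_l$ at $1-l$ unless that site already carries a heavy mass. Put leftover masses at unused sites. Site $1-l$ now has mass at least $\mu_l$.

The product formula for cosines gives $\hat K(x,y)=F(x-y)+\tilde F(x+y)$, where $F$ is an even combination of at most $2m$ exponentials. The odd function $H(t)=F(t-1)-F(t+1)$ uses the same exponentials and satisfies
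$$H(x-y)=\hat K(x,y+1)-\hat K(x+1,y).\tag{7}$$
Since $0,1,2$ are heavy, $H(1)=\hat K(1,1)-\hat K(2,0)\ge1-2\delta/\nu\ge1/2$. Apply (1) at $t=1$ with $L=U-1$. By oddness, $UH(1)^2\le4m\sum_{t=1}^UH(t)^2$. Therefore
$$\sum_{t=2}^UH(t)^2\ge\frac U{32m}\qquad\text{for }U\ge8m.\tag{8}$$

Let $\sum'$ denote summation over $|q|\le R$ and $l\ge1$ with $qJ+l\ge2$. For $x=qJ$ and $y=-l$ in this range, both entries in (7) are off-diagonal. Applying (6) to the rows $qJ$ and $qJ+1$ gives
$$\nu\,{\sum}'\mu_{l+1}H(qJ+l)^2\le4(2R+1)\delta^2\le12R\delta^2.\tag{9}$$

Fix $L\ge J$ and $2\le t\le\max\{L,RJ\}$. The set $[t-L,t-1]\cap[-RJ,RJ]$ contains at least $\min\{L,RJ\}$ consecutive integers. So $t$ has at least $\min\{L,RJ\}/(2J)$ representations $qJ+l$ with $|q|\le R$ and $1\le l\le L$. By (8),
$${\sum}'\mathbf 1_{l\le L}\,H(qJ+l)^2\ge\frac{RL}{64m}.$$
Multiply by $\mu_{L+1}-\mu_{L+2}$ and sum over $L\ge J$. Comparison with (9) yields $\nu\sum_{l>J}\mu_l\le768m\delta^2$. Since $sJ\le81m$, we obtain $\Sigma\le849m$, a contradiction. ∎

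*Proof of Theorem 2.* Put $\delta=2\varepsilon$ and evaluate $h_j$, $D$ and $D_s$ at $\delta$. This costs only a constant factor.

(ii) Choose $s$ maximizing $D_s$. If $s<7$ or $\lambda_s<4\delta$, then $D_s\le16D_1$, and we use Lemma 2(a). Otherwise use Lemma 2(b) with heavy masses $\lambda_1,\dots,\lambda_s$, with $\nu=\lambda_s$ and $\mu_l=\lambda_{s+l}$. In both cases error $\delta$ requires size $cD_s$.

Realize the masses by repeated points on a line, and increase the spacing between the integer sites. This leaves the set of Fourier features unchanged, while $K$ tends to the idealized matrix. Once the two are within $\varepsilon n$, an approximation with $\|\hat K-K\|\le\varepsilon n$ has idealized error at most $\delta$.

(i) Let $\Delta(t)=(1-|t|)_+$. The kernel $\Delta(x-y)$ realizes the idealized model exactly. Call $j$ *large* if $h_j>32$. The other indices contribute at most $32D_1$ to $D$. If they contribute at least $D/2$, Lemma 2(a) finishes the proof.

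Otherwise, fix a parity whose large indices contribute at least $D/4$. Let $i(j)$ be a maximizer in $h_j$. For large $j$ we have $i(j)>32$ and $\lambda_{i(j)}^2\ge\lambda_{i(j)}\lambda_j>32\delta^2$.

For $p\ge5$, let $\mathcal J_p$ contain the large $j$ of the chosen parity with $2^p\le i(j)<2^{p+1}$. Each nonempty $\mathcal J_p$ defines a group of masses. Its heavy masses are the $2^{p-2}$ eigenvalues whose indices lie in $(2^{p-1},2^p]$ and have the other parity. Its further masses are the $\lambda_j$ with $j\in\mathcal J_p$. The groups are disjoint, and with $\nu=\lambda_{2^p}$,
$$h_j\le8\min\{2^{p-2},\nu\lambda_j/\delta^2\}\qquad(j\in\mathcal J_p).$$
By Lemma 2(b), group $p$ has a placement $\mu_p$ on which error $\delta$ requires size $m_p$, where $\sum_pm_p\ge cD$. Add all remaining eigenvalues to one group at unused sites, and let $\pi_p$ be the total mass of group $p$.

We now combine the groups so that each feature can serve only one. Give each group two coordinates $(x_p,u_p)$, and use the kernel
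$$k\big((x,u),(x',u')\big)=\sum_p\pi_p\,\Delta(x_p-x_p')\cos\big(\pi(u_p-u_p')\big).$$
Fix an integer $L\ge4D/\varepsilon$. Take data whose empirical distribution has independent coordinates, with $x_p\sim\mu_p/\pi_p$ and $u_p$ uniform on $\{1,\dots,2L\}$. This is possible because all probabilities are rational.

For the rest of the proof, inner products and norms of functions refer to this distribution. The functions
$$\psi_{p,\xi}=(-1)^{u_p}\,\mathbf 1_{x_p=\xi}\,\sqrt{\pi_p/\mu_p(\xi)}$$
are orthonormal, and $k=\sum_{p,\xi}\mu_p(\xi)\,\psi_{p,\xi}\otimes\psi_{p,\xi}$ on the data. So $K/n$ has the required spectrum. Let $\Pi_p$ project onto the span of the $\psi_{p,\xi}$.

Consider a feature $z=\sqrt2\cos(w^Tx+\omega^Tu+b)$. By independence,
$$\langle z,\psi_{p,\xi}\rangle=\sqrt{\mu_p(\xi)}\;\zeta\cos(w_p\xi+b'),$$
where $\zeta$ and $b'$ do not depend on $\xi$. Thus $\Pi_p(\hat K/n)\Pi_p$ represents, term by term, a Fourier approximation for the placement $\mu_p$ with error at most $\varepsilon$.

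Next, let $g(u)=\cos(\omega_0u+\beta)$ with $\cos\omega_0\le0$. Summing the identity $g(u-1)+g(u+1)=2g(u)\cos\omega_0$ gives
$$(2-2\cos\omega_0)\sum_{u=1}^{2L}g(u)=g(2)+g(2L-1)+(1-2\cos\omega_0)\big(g(1)+g(2L)\big).$$
Hence $(\mathbb Eg)^2\le(2/L)\,\mathbb Eg^2$. Apply this in the variable $u_p$, to $z$ if $\cos\omega_p\le0$ and to $(-1)^{u_p}z$ otherwise. In the first case $\|\Pi_{p'}z\|^2\le(2/L)\|z\|^2$ for all $p'\ne p$. In the second case the same bound holds for $p'=p$. So each feature violates this bound for at most one group, and we assign it to that group.

Suppose that $\hat K$ has size $m\le D$, since otherwise we are done. Nonnegativity of the weights gives $a_t\|z_t\|^2\le\|\hat K\|/n\le2$. Deleting the features not assigned to $p$ therefore changes $\Pi_p(\hat K/n)\Pi_p$ by at most $4m/L\le\varepsilon$. The remaining features have error at most $\delta$, so there are at least $m_p$ of them. Summing over $p$ gives $m\ge cD$. ∎

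**Extension to Arbitrary Mixing.** Let $Z$ collect $m$ Fourier features, and allow $\hat K=ZWZ^T$ with any symmetric $W$. In the setting of Theorem 2(ii), the optimal size is then $\Theta(D_1(\varepsilon))$. The lower bound holds because Lemma 2(a) uses only that one row of $\hat K$ lies in the span of the features.

The upper bound is a standard whitening argument. Write $S=K/n=\sum_tv_tv_t^T$ and $\tau=\varepsilon^2/(4\lambda_1)$. Apply Theorem 1 with accuracy $1/2$ to the vectors $(S+\tau I)^{-1/2}v_t$. By (2), it selects $O(\sum_j\lambda_j/(\lambda_j+\tau))=O(D_1)$ features whose weighted sum $\hat S$ satisfies $S-\hat S\preceq(S+\tau I)/2$. If $P$ projects onto their span, then $\|(I-P)S^{1/2}\|^2\le\tau$. Hence $\|S-PSP\|\le2\sqrt{\lambda_1\tau}=\varepsilon$.

The same argument, applied to the columns of $S^{1/2}$ with $\tau=\varepsilon$, gives the familiar Nyström count $O(\sum_j\min\{1,\lambda_j/\varepsilon\})$; compare Musco and Musco (2017).

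## 4. Canonical Correlation Analysis (CCA)

Let $K_x,K_y$ be the kernel matrices of two paired samples, and use the regularizer $\gamma$ in both views. Lopez-Paz et al. (2014) measure the error of randomized CCA by
$$\mathcal E=\max\big\{\|\hat A_x\hat K_y-A_xK_y\|,\ \|\hat A_y\hat K_x-A_yK_x\|\big\},$$
where $A_x=(K_x+\gamma I)^{-1}$, $\hat A_x=(\hat K_x+\gamma I)^{-1}$, and similarly for $y$. Their Theorem 4 states that
$$\mathbb E\,\mathcal E\le\frac n\gamma\Big(\sqrt{\frac{3\log2n}m}+\frac{2\log2n}m\Big).\tag{10}$$

### 4.1 The Worst-Case Rate

**Theorem 3.** *Put $\mathcal R=(n/\gamma)\min\{1,\sqrt{n/(\gamma m)}\}$.*

*(i) Let $0<\gamma\le n$. For all kernels and data, $m$ independent random features per view, with weights $1/m$, give $\mathbb E\,\mathcal E\le5\mathcal R$.*

*(ii) Fix kernels on $\mathbb R$ that vanish at infinity, and let $1\le\gamma\le cn$. There are $n$ paired observations with the following property. For every $m\le cn$, all positive semidefinite $\hat K_x,\hat K_y$ whose ranges lie in spans of $m$ Fourier features have $\mathcal E\ge c\mathcal R$.*

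Part (ii) applies to every draw and every normalization of the random features. With $\gamma=1$ and $m=\lfloor\sqrt n\rfloor$, it gives $\mathcal E\ge cn$ for large $n$, whereas the right side of (10) is $o(n)$. So (10) is false. Its proof applies matrix Bernstein to summands that share the random factor $\hat A_x$ and are centered using $\mathbb E\hat A_x$ in place of $A_x$.

*Proof.* (i) Features satisfy $\|z\|_2^2\le2n$. For any fixed matrix $W$, independence therefore gives
$$\mathbb E\|(\hat K-K)W\|_F^2\le\frac{2n}m\operatorname{tr}(W^TKW).\tag{11}$$
By the resolvent identity,
$$\hat A_x\hat K_y-A_xK_y=\hat A_x(\hat K_y-K_y)-\hat A_x(\hat K_x-K_x)A_xK_y.$$
Use (11) with $W=I$ for the first term and $W=A_xK_y$ for the second. We have $\|\hat A_x\|\le1/\gamma$, $A_xK_xA_x\preceq I/(4\gamma)$ and $\|K_y\|_F\le n$. The expected norm is thus at most
$$\frac n\gamma\Big(\sqrt{\frac2m}+\sqrt{\frac n{2\gamma m}}\Big).$$
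It is also at most $(\mathbb E\operatorname{tr}\hat K_y+\operatorname{tr}K_y)/\gamma=2n/\gamma$. Adding the two views proves (i).

(ii) Put $N=\lfloor n/20\rfloor$ and $g=\lceil\gamma\rceil$. For small $c$ we have $g\le N$ and $m\le N/192$. Let $B$ be the power of two with $N/2<Bg\le N$. The Rudin–Shapiro signs $\chi_1,\dots,\chi_B\in\{\pm1\}$ satisfy $|\sum_x\chi_xe^{\mathrm i\omega x}|^2\le2B$ for all $\omega$ (Rudin, 1959).

The first view is an integer site and the second is a label $\pm1$. Each site $x\in\{1,\dots,B\}$ carries $g$ observations with label $\chi_x$. Every other integer in $[-N,2N]$ is a *background* site and carries one observation of each label. This uses at most $7N$ observations. Put the rest at one further site, with label $+1$.

Dilating either view leaves the available features unchanged and makes its kernel matrix tend to the indicator of equal values. By continuity of $A_xK_y$, it suffices to treat these limiting matrices.

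Let $y$ be the label vector, and let $v_i$ be $y_i$ divided by the size of its class. Then $K_yv=y$ and $\|v\|_2^2\le1/N$. The vector $\gamma A_xK_yv$ equals $y$ at background sites, and $\gamma\chi_x/(g+\gamma)$ at sites $1\le x\le B$.

The vector $\hat K_yv$ depends only on the label, and $\gamma\hat A_x=I-\hat K_x\hat A_x$. Hence
$$(\gamma\hat A_x\hat K_yv)_i=\alpha y_i+f(x_i),$$
where $\alpha\in\mathbb R$ and the real function $f$ is a combination of at most $2m+1\le3m$ exponentials.

Write the squared distance between these two vectors as $\delta^2N$, so that $\mathcal E\ge\delta N/\gamma$. With $a=\alpha-\gamma/(g+\gamma)$,
$$\delta^2N\ge2\sum_{x\text{ background}}\big((\alpha-1)^2+f(x)^2\big)+g\sum_{x=1}^B\big(a\chi_x+f(x)\big)^2.$$

If $\delta>1/8$ we are done, so assume $\delta\le1/8$. There are at least $2N$ background sites, so $|\alpha-1|\le1/16$. Since $\gamma\le g\le2\gamma$, this gives $7/16\le a\le3/4$. The root mean square of $a\chi_x+f(x)$ over $1\le x\le B$ is at most $\sqrt2\,\delta<3/16$. Consequently,
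$$\Big|\sum_{x=1}^B\chi_xf(x)\Big|\ge\frac B4,\qquad\sum_{x=-N}^{2N}f(x)^2\le B+\frac{\delta^2N}2.$$

Take $\varphi$ from Lemma 1 with $L=N$. Then $\sum_x\chi_xf(x)=\sum_t(\chi*\varphi)(t)f(t)$. The convolution is supported in $[-N,2N]$, and Parseval's identity gives $\|\chi*\varphi\|_2^2\le6Bm/N$. By Cauchy–Schwarz,
$$\frac{B^2}{16}\le\frac{6Bm}N\Big(B+\frac{\delta^2N}2\Big).$$
As $m\le N/192$, it follows that $\delta^2\ge B/(96m)\ge N/(384\gamma m)$. This proves (ii). ∎

**Extension to Linear Discriminant Analysis.** The second view above is a binary label, and the proof uses only that $\hat K_yv$ is a function of it. The lower bound therefore also holds for the CCA formulation of two-class kernel discriminant analysis, even when the label matrix is used exactly.

## 5. Examples

The table gives the order of the number of features for error $\varepsilon n$, with $\varepsilon\le\lambda_1/4$. In the last two rows the spectrum is assumed long enough that its rank does not limit the count. Constants may depend on the decay parameters.

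| Spectrum | Stable-rank bound | Weighted Fourier, $D$ | Arbitrary mixing, $D_1$ | Nyström |
|---|---|---|---|---|
| $r$ eigenvalues equal to $1/r$ | $1/(r\varepsilon^2)$ | $\min\{r^2,1/(r\varepsilon^2)\}$ | $r$ | $r$ |
| $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$ | $\varepsilon^{-2}$ | $\varepsilon^{-2/\alpha}$ | $\varepsilon^{-2/\alpha}$ | $\varepsilon^{-1/\alpha}$ |
| $\lambda_j\asymp e^{-j}$ | $\varepsilon^{-2}$ | $\log^2(1/\varepsilon)$ | $\log(1/\varepsilon)$ | $\log(1/\varepsilon)$ |

In the first row, $h_j=\min\{j,(r\varepsilon)^{-2}\}$ for $j\le r$. In the second, $h_j=O(\min\{t,t^{1/(1+\alpha)}\})$ with $t=j^{-\alpha}\varepsilon^{-2}$. In the third, $h_j=O(\min\{j,e^{-j}\varepsilon^{-2}\})$.

The matching values of $D_s$ occur at $s=\lceil r/2\rceil$, $s=1$ and $s=\lceil\frac12\log(1/\varepsilon)\rceil$, respectively. For these three families, Theorem 2(ii) is therefore sharp up to constants for the Gaussian kernel itself. We do not know whether the logarithmic gap can be closed for the Gaussian kernel and every spectrum.

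Finally, take $\lambda_1=\lceil n/2\rceil/n$ and all other nonzero eigenvalues equal to $1/n$. Then $D_1(\varepsilon)\asymp\min\{n,\varepsilon^{-2}\}$. So for $m\le cn$ there are $n$ points on a line whose Gaussian kernel matrix cannot be approximated within $cn/\sqrt m$ by any $m$ Fourier features, however they are mixed. Independent sampling attains $n\sqrt{2/m}$ by (11). Without information on the spectrum, only the logarithms in the PCA rate of Lopez-Paz et al. can be removed.
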